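\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\smax}{\sigma_{\max}}
\newcommand{\sav}{\sigma_{\mathrm{av}}}

\begin{document}
\title{Antipersistence on a band of timescales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An observer with window $k$ predicts that a $k$-bit string will be continued as it was at its last occurrence. A completely antipersistent time series makes this observer fail at every step, for one window length $N$. We ask how well a single binary series can defeat all windows from $N-m$ to $N$. For $\log N\ll m\ll N$, the smallest possible success rate of the best of these observers is $(1+o(1))\,m/N$, and the smallest possible mean success rate is $(1+o(1))\,m/(2N)$. One completely antipersistent cycle, the colexicographic DeBruijn sequence, attains both asymptotics. For all widths from a large multiple of $\log N$ up to $N$, both quantities are of order $m/N$. In particular, the success rates can all tend to zero if and only if $m=o(N)$.
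\end{abstract}

\section{Introduction}

Time series that defeat a prediction algorithm show which features of the data the algorithm relies on. Every deterministic predictor has a sequence on which it is always wrong \cite{Zhu}, and approximations to such sequences arise in games whose players act on their own forecasts \cite{Thesis,Satinover}. An observer can, however, change the length of the history that is used. This raises the question of how many history lengths one sequence can defeat.

This paper answers the question for bands of consecutive lengths and for the predictor that repeats whatever followed the last occurrence of the current string. Metzler \cite{Metzler,Thesis} studied the completely antipersistent sequences, on which this predictor always fails for strings of length $N$. They are rotor-router walks \cite{Priezzhev,Holroyd} on a DeBruijn graph, and he showed that their cycles are exactly the DeBruijn sequences of order $N+1$. Assuming that all orders of the visits to a shorter string are equally likely, he obtained success rates of $1/3$ for window $N-1$ and $3/7$ for window $N-2$, and argued that the rates approach $1/2$ for still shorter windows. He also noted that the rate on one scale does not determine the rates on the others. The use of shorter scales was taken up again in Ref.~\cite{Satinover}. To our knowledge, no bounds of the kind given here have appeared.

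We show that one of Metzler's cycles holds the observer with window $N-m$ to a success rate of at most $(m+O(\log N))/N$, for every $m$ at once. The main result is the converse. For $\log N\ll m\ll N$, no binary sequence defeats the whole band of windows more thoroughly, even by a constant factor.

Section~\ref{model} states the results, and Section~\ref{cycle} analyzes the cycle. The lower bound rests on the bit that \emph{precedes} a string. Section~\ref{runs} shows that antipersistence on several scales makes this bit persistent. Section~\ref{scales} shows that the bit then stays almost constant over $2^{(1-o(1))m}$ consecutive occurrences. Section~\ref{rates} converts this into successes of the observers.

\section{The Model}
\label{model}

Let $(x_t)_{t\in\mathbb Z}$ be a binary sequence with period $T$, not necessarily the least period. A \emph{visit} to a $k$-bit string $\mu$ is a time $t$ with $x_t\dots x_{t+k-1}=\mu$. Its \emph{successor} is the bit $x_{t+k}$, and its \emph{predecessor} is the bit $x_{t-1}$. The visit is a \emph{hit} if the previous visit to $\mu$ had the same successor. The success rate $s_k$ is the fraction of times that are hits for window $k$. For $0\le m\le N$ we define
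\[
\smax(N,m)=\inf_x\ \max_{N-m\le k\le N}s_k,\qquad
\sav(N,m)=\inf_x\ \frac1{m+1}\sum_{k=N-m}^{N}s_k ,
\]
where the infima run over all periodic sequences.

Periodicity is only a convenience. Repeating the first $T$ bits of an arbitrary sequence changes the number of hits in those bits by at most $2^k+k$. Lower bounds on $\smax$ and $\sav$ therefore hold for the first $T$ bits of every sequence, up to an error that vanishes as $T\to\infty$.

Logarithms are to base 2, $h$ is the binary entropy function, and the constants in $O(\cdot)$ are absolute.

\medskip\noindent
\textbf{Theorem 1.} \emph{For all sufficiently large $N$ there is a DeBruijn sequence of order $N+1$ with $s_N=0$ and}
\[
s_{N-i}\le \frac{i+7\log N}{N}\qquad(0\le i\le N).
\]

\noindent
\textbf{Theorem 2.} \emph{For every $0<\eta<1/64$ there are $\varepsilon>0$ and $C_\eta$ with the following property. Let $N\ge2$ and $C_\eta\log N\le m\le N$, and put $a=\lfloor\eta m\rfloor$. If the mean of $s_{N-m},\dots,s_N$ for a periodic binary sequence is at most $\varepsilon$, then}
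\[
\frac1a\sum_{\alpha=0}^{a-1}s_{N-m+\alpha}\ \ge\ (1-8\sqrt\eta\,)\,\frac mN .
\]

\noindent
\textbf{Corollary.} \emph{Let $N\to\infty$ and $0\le m=m(N)\le N$.}
\begin{itemize}
\item[(i)] \emph{If $m/\log N\to\infty$ and $m/N\to0$, then $\smax=(1+o(1))\,m/N$ and $\sav=(1+o(1))\,m/(2N)$.}
\item[(ii)] \emph{There are absolute constants $c_0,C_0>0$ such that $c_0\,m/N\le\sav\le\smax\le2m/N$ whenever $N$ is large and $m\ge C_0\log N$.}
\item[(iii)] \emph{Each of $\smax$ and $\sav$ tends to zero if and only if $m=o(N)$.}
\end{itemize}

One elementary fact will be used several times. Take some consecutive visits to a string, $n_0$ of them with successor 0 and $n_1$ with successor 1. If $\ell$ of them are hits, not counting the first visit, then
\begin{equation}
|n_0-n_1|\le \ell+1,
\label{imb}
\end{equation}
because deleting these hits leaves an alternating sequence of successors.

\section{Properties of the colexicographic cycle}
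\label{cycle}

Put $n=N+1$. A \emph{necklace} is an $n$-bit string that is lexicographically least among its rotations. In \emph{colexicographic} order, two strings are compared at the last position where they differ. List the necklaces in this order, replace each by its shortest repeating unit, and concatenate. Dragon, Hernandez, Sawada, Williams and Wong \cite{Dragon} proved that the resulting cyclic sequence contains every $n$-bit string exactly once; it is known as the Grandmama sequence (see also \cite{Gabric}). For $n=4$ it reads $0\cdot0001\cdot01\cdot0011\cdot0111\cdot1$. Each $N$-bit string is visited twice per period, with different successors, so $s_N=0$.

Fix $k=N-i$ and put $c=\lceil3\log n\rceil$. We identify each time with the $n$-bit string $z$ that starts there. Call $z$ \emph{generic} if its $n$ cyclic substrings of length $c$ are distinct and the necklace listed just before its own necklace is aperiodic. For large $n$, two given cyclic substrings of a random $z$ agree with probability $2^{-c}$, and there are at most $2^{n/2+1}$ periodic necklaces. The fraction of strings that are not generic is thus at most $n^22^{-c-1}+n2^{1-n/2}\le1/n$.

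Call a generic $z$ \emph{regular} if its least cyclic substring of length $c$ lies within its first $k$ bits. Write $z=\mu_1\mu_2v$, where $\mu=\mu_1\mu_2$ has length $k$ and $\mu_2$ starts with that least substring. The necklace of $z$ is then $y=\mu_2v\mu_1$. It is aperiodic, so it appears in full in the cycle.

We claim that \emph{a regular string $z$ starts $|\mu_1|$ places before its necklace $y$.} The first 1 of $y$ is among its first $c+1$ bits, since $0^c$ does not occur twice. Changing this 1 to 0 gives either $0^n$ or a string that starts with its unique longest cyclic run of zeros. In both cases we obtain an earlier necklace that agrees with $y$ from position $c+2$ on. Every necklace between the two shares this suffix, including the one just before $y$. That necklace appears in full, and it ends with $\mu_1$ because $|\mu_2v|\ge c+1$. This proves the claim.

For fixed $\mu$, all regular strings $\mu v$ have the same decomposition $\mu_1\mu_2$, since it is determined by the least $c$-bit substring of $\mu$. By the claim, they occur in the colexicographic order of $v$. In that order $0v'$ is immediately followed by $1v'$.

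Call $z$ \emph{paired} if both $z$ and the string $z'$ obtained by flipping bit $k+1$ are regular. The successors of the paired visits to $\mu$ then read $0,1,0,1,\dots,0,1$ around the cycle. Inserting the remaining visits cannot reduce the number of changes in this cyclic list. Hence \emph{$s_k$ is at most the fraction of unpaired strings.}

Genericity is invariant under rotation, so the strings that are generic but not regular make up a fraction of at most $(n-k+c-1)/n=(i+c)/n$. If $z$ is regular and $z'$ is generic, then $z'$ is regular unless its least substring covers position $k+1$. That exception has probability at most $c/n$. Altogether
\[
s_k\le\frac{i+2c+2}{n}\le\frac{i+7\log N}{N}
\]
for large $N$, which proves Theorem 1.

\section{Properties of predecessors}
\label{runs}

From now on the periodic sequence is arbitrary. Let $\delta_k$ be the fraction of times at which the predecessor differs from that of the previous visit to the same $k$-bit string. We show that \emph{for all $k\ge0$ and $r\ge1$,}
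\begin{equation}
\delta_k\le 2^{-r}+2^{r+2}\sum_{i=0}^{r}s_{k+i}.
\label{delta}
\end{equation}

Number the visits to a $k$-bit string $\mu$ consecutively. For $0\le\beta<r$, a visit to $\mu$ is also a visit to the string formed by $\mu$ and the next $\beta$ bits. It further gives a visit to that string with the predecessor attached in front. We \emph{mark} the visit to $\mu$ if any of these $2r$ visits is a hit. Taking all $\mu$ together, at most $2T\sum_{i=0}^rs_{k+i}$ times per period are marked.

Consider a stretch of consecutive unmarked visits to $\mu$. For $\beta\le r$, two of them are followed by the same $\beta$ bits if and only if their numbers are congruent modulo $2^\beta$. This follows by induction on $\beta$: the members of a class modulo $2^\beta$ are consecutive visits to one longer string, so their next bits alternate. The same statement holds for the visits with a given predecessor, numbered consecutively among themselves.

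Now let $i<i'$ be visits in the stretch that have the same predecessor. Let $(i,i']$ contain $z$ visits with this predecessor and $y$ visits with the other one. Comparing the two numberings gives
\begin{equation}
2^\beta\mid z\quad\Longleftrightarrow\quad2^\beta\mid z+y\qquad(\beta\le r).
\label{div}
\end{equation}

A \emph{run} is a maximal sequence of consecutive visits to $\mu$ with the same predecessor. Suppose that a run has length $y_0<2^r$, and that the $2^{r+1}$ visits ending with the one just after the run are unmarked. Let $2^{\nu_0}$ be the largest power of two dividing $y_0$. If the preceding run had length at least $2^{\nu_0}$, we could take $z=2^{\nu_0}$, $y=y_0$ and $\beta=\nu_0+1$, contradicting (\ref{div}). So the preceding run has length $y_1<2^{\nu_0}$, and its exponent satisfies $\nu_1<\nu_0$.

The argument can be repeated with that run, and so on. It never leaves the unmarked stretch, since $1+y_0+2^{\nu_0}+2^{\nu_1}+\dots<2^{r+1}$. We would obtain an infinite decreasing sequence of nonnegative integers, which is impossible.

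Each run shorter than $2^r$ can therefore be charged to a marked visit, and each marked visit is charged at most $2^{r+1}$ times. There are at most $2^{-r}T$ other finite runs per period. Since $T\delta_k$ is the number of finite runs per period, (\ref{delta}) follows.

\section{Predecessors on different timescales}
\label{scales}

Equation (\ref{delta}) only compares neighbouring visits. We need to compare visits that are exponentially far apart, with many hits in between. The tool is a conservation law for entropies.

Put $K=N-m$. After replacing $T$ by $2^NT$, we may assume that the number of visits to every string per period is divisible by $2^N$. Times are now taken modulo $T$. List the visits to each $K$-bit string in order, from any starting point. For $0\le j\le m$, cut this list into \emph{blocks of level $j$}, each of $2^j$ consecutive visits. A block of level $j\geq 1$ consists of two halves of level $j-1$.

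For $\alpha,\beta\ge0$, consider the enlarged window
\[
W_{\alpha\beta}(t)=x_{t-\alpha}\dots x_{t+K+\beta-1}.
\]
An \emph{$(\alpha,\beta)$-group of level $j$} is the set of times in one block of level $j$ that share a value of $W_{\alpha\beta}$. Up to a shift by $\alpha$, it consists of consecutive visits to a string of length $K+\alpha+\beta$. Let $n^j_{\alpha\beta}(t)$ be the size of the group containing $t$, and put $u^j_{\alpha\beta}=\log n^j_{\alpha\beta}$. Expectations and norms refer to a uniformly random $t$, and $\Delta f^j=f^j-f^{j-1}$.

For given $\alpha$ and $\beta$ we write $k=K+\alpha+\beta$ and
\[
A=(\alpha,\beta),\quad B=(\alpha,\beta+1),\quad C=(\alpha+1,\beta),\quad D=(\alpha+1,\beta+1).
\]
On each level, define
\[
\rho=u_A-u_B,\quad \lambda=u_A-u_C,\quad \rho'=u_C-u_D,\quad\lambda'=u_B-u_D,\quad\kappa=u_A-u_D .
\]
These five quantities are nonnegative and vanish on level 0. Within an $A$-group, $\rho$ is the information carried by the successor and $\lambda$ is that carried by the predecessor. The primed versions measure the same information when the other bit is already known.

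\paragraph{The conservation law.}
Define
\[
L_{\alpha\beta}=\E\sum_{j=1}^m(1-\lambda^j)\,\Delta u_A^j,\qquad
R_{\alpha\beta}=\E\sum_{j=1}^m(1-\rho^j)\,\Delta u_A^j .
\]
Roughly, $L$ counts the doublings of the group size over which the predecessor remains predictable, and $R$ does the same for the successor. Since $u_B=u_A-\rho$ and $u_C=u_A-\lambda$,
\begin{align*}
L_{\alpha\beta}-L_{\alpha,\beta+1}&=\E\sum_j\big[(\lambda'^j-\lambda^j)\Delta u_A^j+(1-\lambda'^j)\Delta\rho^j\big],\\
R_{\alpha\beta}-R_{\alpha+1,\beta}&=\E\sum_j\big[(\rho'^j-\rho^j)\Delta u_A^j+(1-\rho'^j)\Delta\lambda^j\big].
\end{align*}
The first terms may be large, but they are equal, because $\lambda'-\lambda=\rho'-\rho$. This is the symmetry of mutual information. Subtraction leaves the exact identity
\begin{equation}
(L_{\alpha\beta}-L_{\alpha,\beta+1})-(R_{\alpha\beta}-R_{\alpha+1,\beta})=G_{\alpha\beta},
\label{law}
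\end{equation}
where
\[
G_{\alpha\beta}=\E\sum_{j=1}^m\big[(1-\lambda'^j)\Delta\rho^j-(1-\rho'^j)\Delta\lambda^j\big].
\]
We will show that antipersistence makes $G$ close to 1 on average and makes $R$ small compared with $m$. Summing (\ref{law}) will then force $L$ to be large.

\paragraph{Estimates that do not depend on the number of levels.}
The first two estimates are the standard maximal inequality for information \cite{Chung} and the energy inequality for supermartingales \cite{Garsia}. We include their short proofs.

Let $X$ be one of the five quantities above. Then $2^{-X^j}$ is the fraction of a group that shares one or two additional bits with $t$. For each value of these bits, consider the maximal groups in which that value has a fraction below $2^{-y}$. These groups are disjoint, so
\begin{equation}
\Pr\big(\max_jX^j>y\big)\le4\cdot2^{-y}.
\label{tail}
\end{equation}

Let $\mathcal F_j$ be the partition into $D$-groups of level $j$; it becomes finer as $j$ decreases. All five quantities on level $j$ are $\mathcal F_j$-measurable. Let $q^j_A$ be the fraction of the $A$-group that lies in the first half of its block, and define $q_B^j,q_C^j,q_D^j$ likewise. For $X=u_S-u_D$ with $S\in\{A,B,C\}$,
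\[
w_j:=\E[\Delta X^j\mid\mathcal F_j]=\KL(q_D^j\,\|\,q_S^j)\ge0,
\]
where $\KL$ is the binary relative entropy.

Write $V(f)=\sum_j|\E[\Delta f^j\mid\mathcal F_j]|$. Since $\E[\sum_{i\le j}w_i\mid\mathcal F_j]=X^j$, we have
\[
\E V(X)^2\le2\,\E\sum_jw_jX^j\le2\,\|V(X)\|_2\,\|\max_jX^j\|_2 .
\]
By (\ref{tail}), $\|V(X)\|_2=O(1)$ for $X=\kappa,\lambda',\rho'$. The same then holds for $\rho=\kappa-\lambda'$ and $\lambda=\kappa-\rho'$.

Now let $\tau$ be a random level such that the event $\{j\le\tau\}$ is $\mathcal F_j$-measurable for each $j$. Let $I$ be either $\{1,\dots,\tau\}$ or $\{\tau+1,\dots,m\}$. Let each of $f$ and $g$ have the form $X$ or $1-X$, with $X$ one of the five quantities. Let $\theta$ be the $L^2$ norm of the maximum of $|f^j|$ over $0\le j\le\tau$ in the first case, and over $\tau\le j\le m$ in the second. Then
\begin{equation}
\E\sum_{j\in I}f^j\Delta g^j=O(\theta),\qquad
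\E\sum_{j\in I}g^j\Delta f^j=O(\sqrt\theta\,).
\label{parts}
\end{equation}
For the first estimate, condition each term on $\mathcal F_j$; the absolute value is at most $\theta\|V(g)\|_2$. For the second, use
\[
\Delta(fg)^j=f^j\Delta g^j+g^j\Delta f^j-\Delta f^j\Delta g^j
\]
and $\theta=O(1)$. Applied to $f^2$ and to $g^2$, this identity and the first estimate give $\E\sum_I(\Delta f^j)^2=O(\theta)$ and $\E\sum_I(\Delta g^j)^2=O(1)$. Applied to $fg$, its left side telescopes to a term with expectation $O(\theta)$, and its last term contributes $O(\sqrt\theta\,)$ by the Cauchy--Schwarz inequality.

\paragraph{The size of $L$ and $R$.}
Let $p^j$ be the fraction of the $A$-group of level $j$ that has predecessor 1. Then $H_{\alpha\beta}(j)=\E\,h(p^j)$ is the conditional entropy of the predecessor given the group. It is nondecreasing in $j$. We show that \emph{up to additive errors $O(m^{3/4})$,}
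\begin{equation}
0\le L_{\alpha\beta}\le m-\sum_{j=1}^mH_{\alpha\beta}(j),\qquad 0\le R_{\alpha\beta}\le m\,s_k .
\label{size}
\end{equation}

Write $\Delta u_A=\Delta u_C+\Delta\lambda$ in the definition of $L_{\alpha\beta}$. The second part contributes $O(1)$, by (\ref{parts}) with $\tau=m$. The mean of $\Delta u_C^j$ over a $C$-group of level $j$ is $h(q_C^j)$, so the first part equals $\sum_j\E[(1-\lambda^j)h(q_C^j)]$.

We replace $q_C$ by $q_A$ in this sum. By $|h(q)-h(q')|\le2|q-q'|^{1/2}$, the Cauchy--Schwarz inequality, (\ref{tail}) and Pinsker's inequality, the $j$th term changes by
\[
O\big((\E\,\KL(q_C^j\|q_A^j))^{1/4}\big).
\]
As $\sum_j\E\,\KL(q_C^j\|q_A^j)=\E\lambda^m\le1$, the total change is $O(m^{3/4})$. Averaging $\lambda^j$ over each $A$-group now gives
\[
L_{\alpha\beta}=\sum_{j=1}^m\E\big[(1-h(p^j))\,h(q_A^j)\big]+O(m^{3/4}),
\]
which implies the bounds on $L$.

The same formula holds for $R$, with successors in place of predecessors. Let $\xi^j$ be the mean of $(-1)^{\text{successor}}$ over the $A$-group. If the group contains $\ell$ hits, (\ref{imb}) gives
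\[
1-h\Big(\frac{1+\xi^j}2\Big)\le(\xi^j)^2\le|\xi^j|\le\frac{\ell+1}{n_A^j}.
\]
The term $\ell/n_A^j$ has mean $s_k$ on each level. The remaining term contributes
\[
\sum_j\E\,\frac{h(q_A^j)}{n_A^j}=\E\sum_j\frac{\log(n_A^j/n_A^{j-1})}{n_A^j}\le\log e\int_1^\infty\frac{dy}{y^2}=O(1).
\]
This proves (\ref{size}).

\paragraph{The size of $G$.}
Fix $M\ge12$. Call an $A$-group \emph{large} if it has more than $M$ elements, and \emph{balanced} if neither successor occurs in more than two thirds of it. Let $Z_{\alpha\beta}$ be the number of large balanced groups, added over the levels $1,\dots,m$. We show that
\begin{equation}
G_{\alpha\beta}=1+O\big(\gamma_{\alpha\beta}^{1/16}\big),\qquad
\gamma_{\alpha\beta}=5s_k+M\delta_k+\frac{2Z_{\alpha\beta}}T+2^{\alpha+\beta-m}.
\label{gain}
\end{equation}
Since $G_{\alpha\beta}=O(1)$ by (\ref{parts}), we may assume $\gamma=\gamma_{\alpha\beta}\le1/4$.

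Let $\tau$ be the highest level with $n_A^\tau\le M$. The event $\{j\le\tau\}=\{n_A^j\le M\}$ is $\mathcal F_j$-measurable. The $A$-groups of level $\tau$ partition the times, and we call them the \emph{stopped groups}.

\emph{On most stopped groups the predecessor is constant.} Every other stopped group contains a change of predecessor and has at most $M$ elements. These groups therefore cover a fraction of at most $M\delta_k$ of the times. Outside them, $\lambda^j=\lambda'^j=0$ for all $j\le\tau$.

\emph{On most stopped groups the two successors are about equally frequent.} By (\ref{imb}), at least a quarter of a large unbalanced group consists of hits. The maximal such groups are disjoint, so they cover a fraction of at most $4s_k$. A stopped group outside them either has level $m$ or is one of the at most two parts of a large balanced group. There are at most $2^{\alpha+\beta-m}T+2Z_{\alpha\beta}$ such stopped groups. Applying (\ref{imb}) to each of them gives
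\[
\E|\xi^\tau|\le5s_k+2Z_{\alpha\beta}/T+2^{\alpha+\beta-m}=\gamma-M\delta_k .
\]
Let $\xi'^j$ be the corresponding mean over the $C$-group. It equals $\xi^\tau$ on level $\tau$ wherever the predecessor is constant on the stopped group, so $\E|\xi'^\tau|\le\gamma$.

As $j$ decreases from $m$ to $\tau$, $\xi^j$ and $\xi'^j$ are martingales with respect to the $A$-groups and the $C$-groups, respectively. By Doob's inequality, both stay within $[-\sqrt\gamma,\sqrt\gamma\,]$ except with probability $2\sqrt\gamma$. Moreover, $\rho^j=1-\log(1\pm\xi^j)$ and $\rho'^j=1-\log(1\pm\xi'^j)$. Hence, except with probability $3\sqrt\gamma$, the four maxima
\[
\max_{j\ge\tau}|1-\rho^j|,\qquad\max_{j\ge\tau}|1-\rho'^j|,\qquad\max_{j\le\tau}\lambda^j,\qquad\max_{j\le\tau}\lambda'^j
\]
are at most $2\sqrt\gamma$. Their fourth moments are bounded by (\ref{tail}), so their $L^2$ norms are at most some $\theta=O(\gamma^{1/8})$.

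We split the sum defining $G_{\alpha\beta}$ at $\tau$ and apply (\ref{parts}) to its four pieces:
\begin{align*}
\E\sum_{j>\tau}(1-\lambda'^j)\Delta\rho^j&=O(\sqrt\theta\,),&
\E\sum_{j>\tau}(1-\rho'^j)\Delta\lambda^j&=O(\theta),\\
\E\sum_{j\le\tau}(1-\lambda'^j)\Delta\rho^j&=\E\rho^\tau+O(\theta),&
\E\sum_{j\le\tau}(1-\rho'^j)\Delta\lambda^j&=O(\sqrt\theta\,).
\end{align*}
Since $\E\rho^\tau=1+O(\theta)$, this proves (\ref{gain}).

It remains to control $Z_{\alpha\beta}$, which is small on average over $\beta$. Fix $t$, $\alpha$ and $j$. The size $n^j_{\alpha\beta}(t)$ is nonincreasing in $\beta$, and after each balanced group it falls to at most two thirds of its value. The sum of $1/n^j_{\alpha\beta}(t)$ over those $\beta$ for which the group is large and balanced is therefore at most $3/M$. Summing over $t$ and $j$ gives
\begin{equation}
\sum_\beta Z_{\alpha\beta}\le3mT/M .
\label{Z}
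\end{equation}

\paragraph{Summing the conservation law.}
Assume the hypotheses of Theorem 2. Put $a=\lfloor\eta m\rfloor$ and $b=m-2a\ge m/2$, and average over $0\le\alpha<a$ and $0\le\beta<b$. For $0\le i\le a$, the indices $K+\alpha+\beta+i$ lie between $K$ and $N$, so the average of $s_{K+\alpha+\beta+i}$ is at most $(m+1)\varepsilon/b\le4\varepsilon$. For $r\le a$, Eqs.~(\ref{delta}) and (\ref{Z}) then bound the average of $\gamma_{\alpha\beta}$ by
\[
20\varepsilon+M\big(2^{-r}+2^{r+4}(r+1)\varepsilon\big)+12/M+2^{-a}.
\]
This can be made arbitrarily small by choosing first $M$ large, then $r$ large, then $\varepsilon$ small, and finally $C_\eta$ large (recall that $m\ge C_\eta$). By (\ref{gain}) and Jensen's inequality, we can make these choices, depending only on $\eta$, so that the average of $G_{\alpha\beta}$ is at least $1-\eta$.

The sum of (\ref{law}) over the rectangle telescopes. With (\ref{size}) it gives
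\begin{align*}
\sum_{\alpha<a}L_{\alpha0}
&=\sum_{\alpha<a,\ \beta<b}G_{\alpha\beta}+\sum_{\alpha<a}L_{\alpha b}+\sum_{\beta<b}(R_{0\beta}-R_{a\beta})\\
&\ge(1-\eta)ab-m(m+1)\varepsilon-O(m^{7/4}).
\end{align*}
After decreasing $\varepsilon$ and increasing $C_\eta$ if necessary, the right side is at least $(1-4\eta)am$. The upper bound on $L$ in (\ref{size}) then yields
\[
\frac1a\sum_{\alpha<a}\sum_{j=1}^mH_{\alpha0}(j)\le5\eta m .
\]
Put $j_0=m-\lfloor\sqrt\eta\,m\rfloor$. There are at least $\sqrt\eta\,m$ levels from $j_0$ to $m$, and $H_{\alpha0}(j)$ is nondecreasing. Therefore
\begin{equation}
\frac1a\sum_{\alpha<a}H_{\alpha0}(j_0)\le5\sqrt\eta .
\label{frozen}
\end{equation}
In words, \emph{for most of the shortest windows in the band, the predecessor is almost constant on a typical group of level $j_0$.}

\section{From predecessors to success rates}
\label{rates}

A $(k+1)$-bit string can be read as a $k$-bit string with its successor, or as a $k$-bit string with its predecessor. Comparing the two readings is a familiar device for counting the factors of a word \cite{Cassaigne}. Applied to the visit numbers within a time interval, it shows that unevenly split predecessors force unevenly split successors, and hence hits.

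The precise statement is as follows. \emph{Let $N\ge2$, $k\ge0$ and $0\le g\le N-k$, and let $2^N$ divide $T$. Suppose the visits to each $k$-bit string are cut into groups of consecutive visits, with at most $2^{-g}T$ groups in all. If $H$ is the conditional entropy of the predecessor given the group, then}
\begin{equation}
Ns_k\ge(1-H)\,g-2\log N-O(1).
\label{convert}
\end{equation}

Put $\phi(n)=(n+1)\log(n+1)$. For $n=n_0+n_1$, we measure the unevenness of the split by
\[
e(n_0,n_1)=\phi(n_0)+\phi(n_1)-\phi(\lfloor n/2\rfloor)-\phi(\lceil n/2\rceil),
\]
which is nonnegative because $\phi$ is convex. For a time interval $I$ and a $k$-bit string $\mu$, let $e_R(I,\mu)$ be this quantity for the visits to $\mu$ in $I$, split by successor. Let $e_L(I,\mu)$ be the same for the split by predecessor.

First, \emph{$e_R(I,\mu)$ is at most the number $\ell$ of hits among these visits}, the first visit not being counted. If $\ell=0$, then $e_R=0$ by (\ref{imb}). Otherwise $1\le\ell\le n-1$. Convexity, the inequality $1-h((1+y)/2)\le y^2$ and (\ref{imb}) then give
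\[
e_R\le(n+2)\Big[1-h\Big(\frac{n_0+1}{n+2}\Big)\Big]\le\frac{(n_0-n_1)^2}{n+2}\le\frac{(\ell+1)^2}{\ell+3}\le\ell .
\]

Second, \emph{$\sum_\mu e_L(I,\mu)$ and $\sum_\mu e_R(I,\mu)$ have the same average over the translates of $I$.} Let $\Phi(I)$ be the sum, over all $(k+1)$-bit strings, of $\phi$ of the number of visits in $I$. The difference of the two sums is $\Phi(I-1)-\Phi(I)$, which averages to zero.

Choose an origin, and call the intervals $[i2^j,(i+1)2^j)$ with $0\le j\le N$ \emph{dyadic}. Intervals of length one have $e_L=0$. Each of the other $N$ lengths contributes at most $Ts_k$ on average over the origin, by the two facts above. We can therefore fix an origin with
\begin{equation}
\sum_{I\text{ dyadic}}\ \sum_\mu e_L(I,\mu)\le NTs_k .
\label{budget}
\end{equation}

To bound this sum from below, take for each group the time interval from its first to its last visit, and decompose it into maximal dyadic intervals. Each length below $2^N$ occurs at most twice per group. The intervals belonging to the same string $\mu$ are disjoint, so at most $2^{-N}T$ of them have length $2^N$. The number $Q$ of resulting pairs $(I,\mu)$ thus satisfies
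\[
Q\le2N\,2^{-g}T+2^{k-N}T\le3N\,2^{-g}T .
\]
For $d\ge0$, halve each of these intervals $d$ times, stopping at length one. This gives a family $\mathcal Q_d$ of at most $2^dQ$ pairs. Their sets of visits partition the times and refine the groups.

We have $0\le\phi(n)-n\log n=O(\log(n+2))$. A pair with $n\le2^N$ visits, of which a fraction $p$ have predecessor 1, therefore has $e_L\ge n(1-h(p))-O(N)$. Since refining a partition cannot increase conditional entropy,
\[
\sum_{(I,\mu)\in\mathcal Q_d}e_L(I,\mu)\ge(1-H)T-O(N2^dQ).
\]
A pair with $|I|>1$ belongs to at most one of the families. We may thus add these inequalities for $0\le d<\lfloor g-2\log N\rfloor$ and compare with (\ref{budget}). The error terms add up to $O(T)$, and (\ref{convert}) follows. If this range of $d$ is empty, (\ref{convert}) is trivial.

\paragraph{Proof of Theorem 2.}
For $\alpha<a$, apply (\ref{convert}) to the $(\alpha,0)$-groups of level $j_0$, with $k=K+\alpha$. There are at most $2^{\alpha-j_0}T$ of them, so we can take $g=j_0-\alpha$. This satisfies $(1-2\sqrt\eta\,)m\le g\le N-k$. Averaging over $\alpha$ and using (\ref{frozen}) gives
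\[
\frac Na\sum_{\alpha<a}s_{K+\alpha}\ge(1-5\sqrt\eta\,)(1-2\sqrt\eta\,)\,m-2\log N-O(1).
\]
The right side is at least $(1-8\sqrt\eta\,)m$ if $m\ge C_\eta\log N$ and $C_\eta$ is large enough.

\paragraph{Proof of the Corollary.}
All the upper bounds follow from Theorem 1. For the lower bounds in (i), we may assume that the mean success rate is at most $m/N$, which tends to zero. Fix $\eta$. For large $N$, Theorem 2 then applies to every band $N-m'\le k\le N$ with $\eta m\le m'\le m$. The case $m'=m$ gives $\max_k s_k\ge(1-8\sqrt\eta\,)m/N$.

For the mean, put $m_0=m$ and $m_{i+1}=m_i-\lfloor\eta m_i\rfloor$, and continue as long as $m_i\ge\eta m$. The ranges $N-m_i\le k<N-m_{i+1}$ are disjoint, so
\[
\sum_{k=N-m}^Ns_k\ge\frac{1-8\sqrt\eta}N\sum_i(m_i-m_{i+1})\,m_i\ge(1-8\sqrt\eta\,)(1-\eta^2)\frac{m^2}{2N}.
\]
Letting $\eta\to0$ proves (i).

For (ii), take $\eta=1/256$. The mean success rate either exceeds $\varepsilon\ge\varepsilon m/N$, or it is at least $\frac{\lfloor m/256\rfloor}{m+1}\cdot\frac m{2N}$. Finally, (iii) follows from Theorem 1 together with (ii), applied along any subsequence on which $m/N$ stays away from zero.

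\section{Results and conclusion}

The success rates $1/3,\,3/7,\dots$ found under the assumption of random ordering do not hold for every completely antipersistent cycle. On the colexicographic cycle, every observer whose window falls short of $N$ by $o(N)$ bits is almost always wrong.

This is as far as antipersistence can be extended over consecutive windows. For $\log N\ll m\ll N$, every binary sequence grants a success rate of at least $(1-o(1))\,m/N$ to some window between $N-m$ and $N$, and at least $(1-o(1))\,m/(2N)$ on average. The cycle matches both constants. If the band contains a fixed fraction of all windows up to $N$, the mean success rate stays above a positive constant as $N$ grows.

The cause is an asymmetry between the two directions of time. Successors that alternate on $m$ scales keep the predecessors almost constant over about $m$ doublings of the number of visits. Predecessors and successors are equally uneven in total, and one hit accounts for at most one unit of unevenness on each of $N$ timescales.

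Two ranges are not fully settled. For bands narrower than a constant multiple of $\log N$, we have only the upper bound $O(\log N/N)$. For $m$ proportional to $N$, the order of the optimal success rate is determined, but its constant is not.

\end{document}
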